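\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Rc}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\title{Recurrent neural networks approximate continuous functions\\ with five neurons, and with $d+2$ in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One ReLU recurrent neural network, left to run, can converge uniformly to a prescribed continuous function. How many neurons does this take? For functions on $[-1,1]^d$, we prove that the answer is exactly $d+2$ once $d$ exceeds an absolute constant, and that it lies between $d+2$ and $d+4$ for every $d$. On an interval five neurons suffice, where the original construction used $5320$ and the best later one eight. The upper bounds pass through an intermediate model, the gated system, in which several computations share the same coordinates. The lower bound is topological. It shows that $d+1$ neurons fail for a generic continuous function, even if all weights may change at every step.
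\end{abstract}

\section{Introduction}

The work \cite{HAB} proposed to approximate a function by the successive outputs of one fixed recurrent neural network (RNN), and carried this out for polynomials. Abadie, Hutter and B\"olcskei \cite{AHB} extended the result to every continuous $f:[-1,1]\to\R$. Their network has at most $5320$ neurons and weights of magnitude at most $5(1+\|f\|_\infty)$. A related theorem, in which the precision is an additional input, appears in \cite{BCW}.

Since the number of neurons does not depend on $f$, one may ask for its least value $m_*(d)$ for functions of $d$ variables. For feedforward ReLU networks, chosen anew for each tolerance, the least universal width is $d+1$ by a theorem of Hanin and Sellke \cite{HS}. For RNNs, the closest work is that of Huang, Pang and Ye \cite{HPY}. Besides sharp convergence rates at larger widths, they obtain the bounds in the second row of the following table.
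\begin{center}
\begin{tabular}{c|c|c|c}
\hline
 & Lower bound & Upper bound, $d=1$ & Upper bound, general $d$\\
\hline
\cite{AHB} & -- & $5320$ & --\\
\cite{HPY} & $\max\{3,d+1\}$ & $8$ & $\min\{d+43,\,3d+5\}$\\
This paper & $d+2$ & $5$ & $d+4$, and $d+2$ for $d\ge d_0$\\
\hline
\end{tabular}
\end{center}
The table uses the model of \cite{AHB}. If the first step is given its own bias, the upper bounds of \cite{HPY} drop by one. Our bounds hold under both conventions.

In this paper, we thus determine $m_*(d)$ for all but finitely many $d$. The difficulty is one of space. A network must remember the input, hold its current output, read an infinite description of $f$, and compute. The first two tasks already occupy $d+1$ coordinates. Our idea is to run the computation inside the coordinates that store the input, with the input kept in their low-order digits and restored exactly after use. Only one coordinate is then left free. For the lower bound, we view the hidden state of $d+1$ neurons as a hypersurface in $\R^{d+1}$. We show that the activation can only trim the solid enclosed by this hypersurface, which eventually makes it too convex to carry a generic function.

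Several ingredients come from earlier work. Keeping stacks and an infinite instruction sequence in real numbers goes back to Siegelmann and Sontag \cite{SS}. An instruction sequence that does not depend on the input is central to \cite{AHB}, and the small network of \cite{HPY} is, like ours, built on a tent map. Dividing a narrow network into input, work and output registers is standard \cite{HS,KL}. Undoing a computation is Bennett's device \cite{Be}, and computing in memory that is already occupied is the idea of catalytic computation \cite{BCKLS}.

\section{The RNN Approximation Paradigm}

Throughout, $Q:=[-1,1]^d$, the space $C(Q)$ carries the uniform norm, and $\rho(s):=\max\{s,0\}$ acts coordinatewise.

\begin{definition}[RNN \cite{AHB}]
An RNN $\Rc$ of hidden dimension $m$ is given by $A_h\in\R^{m\times m}$, $A_x\in\R^{m\times d}$, $A_o\in\R^{1\times m}$, $b_h\in\R^m$ and $b_o\in\R$. On input $x\in Q$, its states and outputs are
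\[
h_{-1}=0,\qquad h_t=\rho\big(A_hh_{t-1}+A_xx\,\mathbf 1_{t=0}+b_h\big),\qquad y_t=A_oh_t+b_o\qquad(t\ge0).
\]
We write $\mathcal M(\Rc)$ for the largest absolute value of a weight or bias. We say that $\Rc$ \emph{converges to} $f$ if $\sup_{x\in Q}|y_t(x)-f(x)|\to0$ as $t\to\infty$.
\end{definition}

The number $m_*(d)$ is the least $m$ such that, for every $f\in C(Q)$, some RNN of hidden dimension $m$ converges to $f$. Convergence is required along all times, so the output must stay accurate while the next improvement is being computed.

\section{Main Results}

Our first result contains the main theorem of \cite{AHB}, including its bound on the weights, with $5$ in place of $5320$.

\begin{theorem}\label{thm:small}
Let $d\ge1$ and $f\in C(Q)$. There is an RNN $\Rc$ of hidden dimension $d+4$ that converges to $f$ and satisfies
\[
\mathcal M(\Rc)\le\max\{M_d,\ 1+\|f\|_\infty\},
\]
where $M_d$ depends only on $d$, and $M_1=5$.
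\end{theorem}
\begin{proof}
Combine Theorems \ref{thm:sim} and \ref{thm:gsmall}. The weights are estimated in Appendix \ref{app:weights}.
\end{proof}

In high dimension, two more neurons can be saved.

\begin{theorem}\label{thm:large}
There is an absolute constant $d_0$ such that, for all $d\ge d_0$ and $f\in C(Q)$, some RNN of hidden dimension $d+2$ converges to $f$.
\end{theorem}
\begin{proof}
Combine Theorems \ref{thm:sim} and \ref{thm:glarge}.
\end{proof}

No further saving is possible, even without weight sharing.

\begin{theorem}\label{thm:lower}
Let $d\ge1$. For every $f$ outside a meagre subset of $C(Q)$, the following holds. If $m\le d+1$, there are no affine maps $G_0:\R^d\to\R^m$, $G_t:\R^m\to\R^m$ $(t\ge1)$ and $\lambda_t:\R^m\to\R$ such that
\[
\lambda_t\circ\rho\circ G_t\circ\dots\circ\rho\circ G_0\longrightarrow f\quad\text{uniformly on }Q.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
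\end{proof}

\begin{corollary}
We have $d+2\le m_*(d)\le d+4$ for every $d\ge1$, and $m_*(d)=d+2$ for every $d\ge d_0$.
\end{corollary}

In particular, convergence of a single network costs more width than feedforward approximation in every dimension. For scalar outputs, \cite{HPY} proves such a separation for $d=1$. The constant $d_0$ given by our proof is large, and we do not decide whether $m_*(1)$ is $3$, $4$ or $5$. As in \cite{AHB}, arithmetic is exact. We claim no convergence rate at these hidden dimensions.

\section{Gated systems and their simulation by RNNs}

It is easier to design a network in coordinates in which each ReLU compares one coordinate with a threshold.

\begin{definition}[Gated system]
A gated system of dimension $n$ has an affine map $S:\R^n\to\R^n$, a linear map $E:\R^d\to\R^n$, an initial point $P\in\R^n$ and an initial output $y_{-1}\in\R$. Some coordinates are \emph{gates}, and the others are \emph{free}. Each gate $g$ has a weight $c_g\in\R$, a type (max or min), and an affine \emph{threshold} $\tau_g$ that depends only on the free coordinates.

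Let $\Gamma$ replace each gate coordinate $\xi_g$ by $\max\{\xi_g,\tau_g(\xi)\}$ or $\min\{\xi_g,\tau_g(\xi)\}$, according to its type. The states and outputs are
\[
\xi_{-1}=P,\qquad \xi_t=\Gamma\big(S\xi_{t-1}+Ex\,\mathbf 1_{t=0}\big),\qquad y_t=y_{t-1}+\sum_g c_g\kappa_{t,g}.
\]
Here the \emph{kick} $\kappa_{t,g}\ge0$ is the distance by which $\Gamma$ moves coordinate $g$ at time $t$. The system is \emph{admissible} if
\begin{enumerate}
\item[(i)] $P_g=\tau_g(P)$ for every gate $g$;
\item[(ii)] $\xi_t$ and $y_t$ are bounded uniformly in $t\ge0$ and $x\in Q$;
\item[(iii)] some linear form $\psi$ in the free coordinates satisfies $\inf_{t\ge0,\,x\in Q}\psi(\xi_t-P)>0$.
\end{enumerate}
\end{definition}

Conditions (i) and (iii) allow the network to start from $h_{-1}=0$ without spending a neuron on initialization.

\begin{theorem}\label{thm:sim}
For every admissible gated system of dimension $n$, there is an RNN of hidden dimension $n+1$ with the same outputs $y_t(x)$ for all $t\ge0$ and $x\in Q$.
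\end{theorem}
\begin{proof}
By (ii) and (iii), the linear forms in the free coordinates have a basis $(\psi_i)$ so close to $\psi$ that $\psi_i(\xi_t-P)\ge0$ for all $i,t,x$. Define an affine bijection $\Phi$ of $\R^n$ by
\[
\Phi_i(\xi):=\psi_i(\xi-P)\quad(i\text{ free}),\qquad \Phi_g(\xi):=\pm\big(\xi_g-\tau_g(\xi)\big)\quad(g\text{ a gate}),
\]
with the plus sign for type max. By (i), $\Phi(P)=0$. Put $h_t:=\Phi(\xi_t)$ and $p_t:=\Phi(S\xi_{t-1}+Ex\mathbf 1_{t=0})$. Then $p_t$ is a fixed affine function of $(h_{t-1},x\mathbf 1_{t=0})$. Since $\Gamma$ changes neither the free coordinates nor the thresholds, we have $h_t=\rho(p_t)$ and $\kappa_{t,g}=h_{t,g}-p_{t,g}$.

The last neuron is
\begin{equation}\label{eq:v}
v_t:=y_t-y_{-1}-\sum_gc_gh_{t,g}+L\,\psi(\xi_t-P),
\end{equation}
where $L$ is so large that $v_t\ge0$ for all $t\ge0$ and $x$. We have $v_{-1}=0$, and \eqref{eq:v} expresses $y_t$ as an affine function of $(h_t,v_t)$ with constant term $y_{-1}$. Finally,
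\[
v_t=y_{t-1}-y_{-1}-\sum_gc_gp_{t,g}+L\,\psi\big(S\xi_{t-1}+Ex\mathbf 1_{t=0}-P\big).
\]
This is a fixed affine function of $(h_{t-1},v_{t-1},x\mathbf 1_{t=0})$. It is nonnegative, so applying $\rho$ does not change it.
\end{proof}

\section{Constructions of gated systems}

\subsection{A construction for every dimension}

The first system writes $f$ as a constant plus a sum of small pyramids. Two values take turns in the same two gates. One is an orbit of a tent map and serves as the tape. The other builds a pyramid, one face at a time. A third gate folds the tape. The $d$ free coordinates carry the input, and the tape translates them in order to position each pyramid.

\begin{theorem}\label{thm:gsmall}
For all $d\ge1$ and $f\in C(Q)$, there is an admissible gated system of dimension $d+3$ whose outputs converge uniformly to $f$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:small}.
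\end{proof}

\subsection{A construction for high dimension}

The second system writes $f$ as a sum of small ridge functions. It is built in the stages
\[
\text{flowchart}\longrightarrow\text{loop of assignments}\longrightarrow\text{loop of moves}\longrightarrow\text{gates on a ring}.
\]
The ring has $d+1$ cells and turns by one position at each step. One cell is empty. A move writes a value into the empty cell and empties another one, and it is carried out by four gates that the cells pass in turn. The number of moves in the loop does not depend on $d$, so the gates fit on the ring when $d$ is large.

\begin{theorem}\label{thm:glarge}
There is an absolute constant $d_0$ such that, for all $d\ge d_0$ and $f\in C(Q)$, there is an admissible gated system of dimension $d+1$ whose outputs converge uniformly to $f$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:large}.
\end{proof}

\appendix

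\section{Detailed construction with $d+4$ neurons}\label{app:small}

Notation introduced in an appendix is local to it.

\subsection{The tape}

A word $\sigma=\sigma_0\sigma_1\cdots$ over $\{0,1\}$ determines unique numbers $\theta_n\in[0,2]$ by
\[
\theta_n=\theta_{n+1}/\pi\quad\text{if }\sigma_n=0,\qquad\theta_n=2-\theta_{n+1}/\pi\quad\text{if }\sigma_n=1.
\]
Put $k_n:=\rho(\theta_n-1)$. If $\sigma_n=0$, then $k_n=0$. If $\sigma_n=1$, then $\theta_n>4/3$. In both cases,
\begin{equation}\label{eq:tent}
\theta_{n+1}=\pi\theta_n-2\pi k_n.
\end{equation}
Changing letters at positions $\ge n+i$ changes $\theta_n$ by at most $2\pi^{-i}$.

The \emph{rest word} is $(01)^\infty$. With $\nu:=1+\pi^2$, its values are $2\pi/\nu$ at even positions and $2\pi^2/\nu$ at odd positions. Put $q:=d+4$. The \emph{blocks} are the following words of even length:
\[
11,\qquad 00,\qquad F_j:=0^d\,1\,0^q\,1\,(01)^{2j}\,11\quad(j\ge1).
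\]
Let $q_0>q$ be an even integer, to be fixed later. A \emph{program} consists of $0^{q_0}$ followed by an infinite concatenation of blocks and copies of $01$, in which every block is preceded by a copy of $01$. It is \emph{finite} if it has finitely many blocks. The position of the first $1$ of a block $F_j$ is a \emph{firing position}. Let $k^*$ be the value of $k_0$ for the word $10^q1(01)^\infty$.

\begin{lemma}\label{lem:tape}
The following statements hold.
\begin{enumerate}
\item[(a)] In a program, $\theta_n\ge\theta_0$ for all $n$, and $k_n\le k^*-2\pi^{-q-1}$ unless $n$ is a firing position.
\item[(b)] If $F_j$ is the last block of a finite program, its firing position $n$ satisfies $k_n-k^*=r_j:=2(\pi-1)^2\nu^{-1}\pi^{-q-2-4j}$.
\item[(c)] Writing a block over copies of $01$ changes $(k_n)$ by at most $C_0:=6d+24$ in $\ell^1$.
\item[(d)] Write $W\in\{11,00\}$ at positions $0,1$ of the two-sided rest word, and let $(\delta_i^W)_{i\in\Z}$ be the resulting change of $(k_i)$. Then
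\[
\sum_i\delta^{11}_i=\frac{(\pi-1)^4}{\nu^2},\qquad\sum_i\delta^{00}_i=-\frac{(\pi^2-1)^2}{\nu^2}.
\]
The ratio of these sums is negative and irrational.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\theta_0\le2\pi^{-q_0}\le\pi^{-q}$, and $\theta_n$ increases along the initial run of zeros. Later runs have length at most $q$, so $\theta_n\ge\pi^{-q}$ afterwards. If $\sigma_n=0$, the second claim follows from $k^*>1/3$. If $\sigma_n=1$ and $n$ is not firing, fewer than $q$ zeros follow, so $\theta_{n+1}>\frac43\pi^{1-q}>4\pi^{-q}$. The corresponding value in the word defining $k^*$ is at most $2\pi^{-q}$.

(b) The two words share a prefix of length $q+2+4j$ with an even number of ones. After it, their values are $2-2\pi/\nu$ and $2\pi/\nu$, which differ by $2(\pi-1)^2/\nu$.

(c) At most $2d+8$ letters change. Charge each position to the first changed letter at or after it. Each changed letter receives at most $\sum_{i\ge0}2\pi^{-i}<3$.

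(d) A change $\delta$ of $\theta_0$ changes $k_{-1},k_{-3},\dots$ by $-\delta/\pi,\delta/\pi^3,\dots$, with sum $-\pi\delta/\nu$. For $W=11$, we have $\delta=2(\pi-1)^2/\nu$, and $k_0$ increases by $(\pi-1)^2/\nu$. For $W=00$, we have $\delta=-2(\pi^2-1)/(\pi\nu)$, and $k_1$ decreases by $(\pi^2-1)/\nu$. Adding gives the two sums. Their ratio $-(\pi-1)^2/(\pi+1)^2$ is irrational because $\pi$ is transcendental.
\end{proof}

\subsection{The gated system}

Split $\R^d$ orthogonally into $\lfloor d/2\rfloor$ planes and, if $d$ is odd, a line. Let $e$ be a unit vector with a nonzero component in each summand, with $e=1$ if $d=1$. Let $U$ fix the line and rotate the planes by angles that, together with $\pi$, are linearly independent over $\mathbb Q$. By Lemma \ref{lem:tape}(d), we can take the angles so small that both vectors
\[
s_W:=\sum_i\delta_i^W\,U^{-2i-1}e,\qquad W\in\{11,00\},
\]
have a nonzero component in every plane.

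Put $\bar k:=(\pi^2-1)/(4\nu)\in(\frac15,\frac14)$ and $G(X):=UX-\bar ke$. Define
\[
\ell_j(X):=\pi^j\langle G^{-2j}X,e\rangle\quad(0\le j\le d),\qquad\bar\ell:=\frac1{d+1}\sum_j\ell_j,\qquad V:=\max_j\ell_j-\bar\ell.
\]
The gradients of $\ell_{j+1}-\ell_j$ are $(\pi U^2)^j(\pi U^2-I)e$, $0\le j<d$. They form a basis, since $U^2$ has distinct eigenvalues and $e$ is a cyclic vector for it. Hence the $\ell_j$ all agree at exactly one point $X^*$. The function $V(X^*+\cdot)$ is positively homogeneous and is positive away from $0$.

Let $\mu(X):=\bar\ell(G^{-1}(X-k^*e))$. Choose $C_1\ge2$ such that $|\mu(X)|\le C_1R$ whenever $R\ge1$ and $|X|\le2R$. We require $q_0$ to satisfy
\begin{equation}\label{eq:q0}
2C_1\pi^{-q_0}\le\gamma:=\pi^{-q-1}.
\end{equation}

Given $R\ge1$ and a program $\sigma$, put $\eps:=\theta_0/R$. The system has free coordinates $X\in\R^d$ and three gates $A,B,K$:
\begin{align}
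X_t&=UX_{t-1}+(K_{t-1}-\bar k)e+\tfrac18x\,\mathbf 1_{t=0},\label{eq:X}\\
A_t&=\max\{\pi B_{t-1}-2\pi K_{t-1},\ \eps\langle X_t,e\rangle\},\nonumber\\
B_t&=\max\{A_{t-1}-5K_{t-1},\ \eps\mu(X_t)-5k^*\},\nonumber\\
K_t&=\max\{A_{t-1}-5K_{t-1}-1,\ 0\}.\nonumber
\end{align}
It starts from $X_{-1}=Re$ with every gate equal to its threshold. In particular, $A_{-1}=\theta_0$ and $K_{-1}=0$.

The \emph{intended trajectory} of $\sigma$ is defined by $K_{2n}:=k_n$, $K_{2n-1}:=0$ and \eqref{eq:X}. Let $c$ be the value of the linear part of $\bar\ell$ at $U^{-1}e$. Then $|c|\le\pi^d$, so $|c\eps|\le1$. The \emph{intended output} is
\begin{equation}\label{eq:Y}
Y_t:=\sum_{n\text{ firing},\ 2n<t}\rho\big((5+c\eps)(k_n-k^*)-\eps V(X_{2n})\big).
\end{equation}

\begin{lemma}\label{lem:traj}
Suppose that the intended trajectory satisfies
\begin{equation}\label{eq:safe}
\langle X_t,e\rangle\le R-\tfrac1{20},\qquad|X_t|\le2R\qquad(t\ge0,\ x\in Q).
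\end{equation}
Then the system follows it, the gates stay bounded by an absolute constant, and the kicks of $B$ up to time $t$ sum to $Y_t$.
\end{lemma}
\begin{proof}
Along the intended trajectory, $|\eps\langle X_t,e\rangle|$ and $|\eps\mu(X_t)|$ are at most $\gamma$, by \eqref{eq:q0}. Moreover, $\eps\langle X_t,e\rangle\le\theta_0\le\theta_n$ for all $t$ and $n$. We prove by induction that
\[
A_{2n-1}=\theta_n,\qquad K_{2n-1}=0,\qquad\pi B_{2n-1}\le\theta_n.
\]
This holds for $n=0$. If it holds for $n$, then $B_{2n}=\theta_n$ without a kick, $K_{2n}=k_n$, and
\[
w_n:=A_{2n}=\max\{\pi B_{2n-1},\ \eps\langle X_{2n},e\rangle\}\in[-\gamma,\theta_n].
\]
At the next step, $A_{2n+1}=\theta_{n+1}$ by \eqref{eq:tent}, and $K_{2n+1}=0$ because $w_n-5k_n\le1$. The kick of $B$ is
\begin{equation}\label{eq:kick}
\rho\big(\eps\mu(X_{2n+1})-w_n+5(k_n-k^*)\big).
\end{equation}
By Lemma \ref{lem:tape}(a), it vanishes unless $n$ is firing. If $\sigma_n=0$, then $B_{2n+1}=w_n\le\theta_{n+1}/\pi$. If $\sigma_n=1$, then
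\[
B_{2n+1}\le\max\{5-4\theta_n,\ \gamma-5k^*\}<-\tfrac13.
\]
This closes the induction. It also shows that $w_{n+1}=\eps\langle X_{2n+2},e\rangle$ whenever $\sigma_n=1$.

A firing position $n$ is preceded by $10^d$. Hence $X_{2n-2j}=G^{-2j}X_{2n}$ for $0\le j\le d$, and $w_n=\eps\max_j\ell_j(X_{2n})$. Also $X_{2n+1}=GX_{2n}+k_ne$, so $\mu(X_{2n+1})=\bar\ell(X_{2n})+c(k_n-k^*)$. Thus \eqref{eq:kick} is the term of \eqref{eq:Y} with index $n$.
\end{proof}

\subsection{Placing the pyramids}

From now on, $X_t$ and $K_t$ denote intended trajectories. Let $K_t^\circ$ be the sequence $K_t$ of the rest word. It has period $4$ and mean $\bar k$, and $U^4-I$ is invertible on the planes. Therefore $\Pi_{t+1}=U\Pi_t+(K^\circ_t-\bar k)e$ has a $4$-periodic solution, which we fix. We can write
\begin{equation}\label{eq:p}
X_t=\Pi_t+U^t\big(p_t+\tfrac18x\big),\qquad p_{t+1}=p_t+(K_t-K_t^\circ)U^{-t-1}e,
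\end{equation}
with $p_0=RUe-\bar ke-\Pi_0$. For a finite program $\sigma$, both $p_t$ and $Y_t$ are constant from some time $t(\sigma)$ on. Denote their final values by $p(\sigma)$ and $Y(\sigma)$.

An \emph{insertion} writes a block over the final rest part of a finite program, starting at an even position $N$. As $N\to\infty$, its effect on $\eps$, and on $X_t$ and $Y_t$ for each fixed $t$, tends to zero uniformly in $x$. Finitely many strict inequalities between these quantities therefore survive every sufficiently late insertion. When we make several insertions, each is taken sufficiently late after the preceding one has been fixed.

\begin{lemma}\label{lem:steer}
Let $\sigma$ be finite and $p'\in\R^d$. Finitely many arbitrarily late insertions of $11$ and $00$ give a program $\sigma'$ with $p(\sigma')$ arbitrarily close to $p'$. They can be chosen so that, for $t\ge t(\sigma)$, the new $p_t$ stays within $C_2:=(2d+1)C_0+1$ of the segment $[p(\sigma),p']$.
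\end{lemma}
\begin{proof}
By \eqref{eq:p}, inserting $W$ at $N$ changes $p(\sigma)$ by $U^{-2N}s_W+o(1)$. Let $\mathbb T$ be the group that rotates the planes independently and fixes the line. By Kronecker's theorem, the maps $U^{-2N}$ with $N$ even and large are dense in $\mathbb T$. So every vector in $\mathbb Ts_{11}\cup\mathbb Ts_{00}$ can be added, with arbitrary accuracy, by an arbitrarily late insertion.

Finite sums of these vectors are dense in $\R^d$. Indeed, by Lemma \ref{lem:tape}(d), any component along the line is approximated using $n_1$ vectors of the first kind and $n_2$ of the second, with $n_1$ and $n_2$ arbitrarily large. In each plane, that many vectors of fixed nonzero lengths and free directions can be given any prescribed sum.

The Steinitz lemma \cite{GS} states that vectors of norm at most $1$ in $\R^d$ with sum zero can be ordered so that all partial sums have norm at most $d$. Our vectors have norm at most $C_0$. Applying the lemma after subtracting their mean keeps the partial sums within $2dC_0$ of the segment from $0$ to their total. Each insertion moves every $p_t$ by at most $C_0$, by Lemma \ref{lem:tape}(c). This gives the bound $C_2$.
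\end{proof}

Put $C:=C_0+C_2+\max_t|\Pi_t|+|X^*|+\sqrt d+1$. This constant depends on neither $q_0$ nor $R$. Call a finite program \emph{safe} if \eqref{eq:safe} holds with strict inequalities and $|p(\sigma)|<R-2C$.

\begin{lemma}\label{lem:hat}
One can fix $q_0$ and $R>4C$, depending only on $d$, such that the following hold.
\begin{enumerate}
\item[(a)] There is a safe program without firing positions.
\item[(b)] Let $\sigma$ be safe, $a\in[-2,2]^d$ and $j\ge1$. Put
\[
h_j:=(5+c\eps)r_j,\qquad H(x):=\rho\big(1-\eps V(X^*+\tfrac18x)\big).
\]
Finitely many arbitrarily late insertions give a safe program $\sigma'$ with $Y(\sigma')$ arbitrarily close to $Y(\sigma)+h_jH((\cdot-a)/h_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The differences $p_t-p_0$ do not depend on $R$. We first choose $\sigma$ so that $p(\sigma)-p_0$ is within distance $1$ of $-\lambda Ue$ for some $\lambda\ge4C$. For all large $R$, this gives $|p(\sigma)|<R-2C$, and hence $|X_t|<R-C$ for $t\ge t(\sigma)$. Only finitely many times then remain to be checked.

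If $d=1$, take $\sigma=0^{q_0}(01)^\infty$, where $q_0$ satisfies \eqref{eq:q0} and $\lambda:=2q_0\bar k\ge4C$. For $t\le t(\sigma)=2q_0$, we have
\[
X_t=R-(t+1)\bar k+\tfrac18x<R-\tfrac1{20}.
\]
If $d\ge2$, fix $q_0$ satisfying \eqref{eq:q0} and obtain $\sigma$ from $0^{q_0}(01)^\infty$ by Lemma \ref{lem:steer}. For $t\le t(\sigma)$, we have $X_t=RU^{t+1}e+O(1)$ as $R\to\infty$, and $\langle U^{t+1}e,e\rangle<1$. In both cases, $\sigma$ is safe for large $R$.

(b) Suppose that $F_j$ is inserted at $N$ in a finite program with final offset $p$. Its firing position is $n=N+d$. By \eqref{eq:p},
\[
p_{2n}=p+U^{-2N}s_j'+o(1),
\]
where $s_j'$ depends only on $j$ and $|s_j'|\le C_0$. Also $\Pi_{2n}=\Pi_{2d}$.

First use Lemma \ref{lem:steer} to bring $p$ close to
\[
p':=X^*-\Pi_{2d}-\tfrac18a-U^{2d}s_j',\qquad|p'|\le C.
\]
Then insert $F_j$ at a late position with $U^{2n}$ close to $I$, which Kronecker's theorem allows. Now $X_{2n}$ is as close as we wish to $X^*+\frac18(x-a)$. By Lemma \ref{lem:tape}(b) and homogeneity, the new term in \eqref{eq:Y} is close to $h_jH((x-a)/h_j)$. The old terms change arbitrarily little.

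The strict inequalities \eqref{eq:safe} persist for $t\le t(\sigma)$. At later times, Lemmas \ref{lem:steer} and \ref{lem:tape}(c) give $|X_t|<R-C$. Finally, $|p(\sigma')|\le C+1+C_0<R-2C$. So $\sigma'$ is safe.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gsmall}]
Give the gate $B$ any weight $g>0$ and the other gates weight $0$. Put $y_{-1}:=\min f-1$ and $F:=(f-y_{-1})/g>0$.

Let $\sigma$ be safe with $Y(\sigma)<F$, and let $0<\eta<\min(F-Y(\sigma))$. We claim that arbitrarily late insertions give a safe $\sigma'$ with
\begin{equation}\label{eq:stage}
F-\eta<Y(\sigma')<F.
\end{equation}
Extend $F-Y(\sigma)-\eta/2$ to a continuous function $\varphi\ge0$ on $\R^d$ supported in $[-2,2]^d$. For $\alpha>0$ and $h=h_j$, consider the finite sum of pyramids
\[
\sum_{a\in\alpha h\Z^d}\left\lfloor\frac{\alpha^d\varphi(a)}{h\int H}\right\rfloor hH\Big(\frac{x-a}h\Big).
\]
The function $H$ is continuous, nonnegative and compactly supported, and $H(0)=1$. For fixed $\alpha$, the number of terms that are nonzero at a given $x$ is bounded independently of $h$. As $j\to\infty$, the sum therefore differs uniformly by $o(1)$ from
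\[
\varphi(x)\,\frac{\alpha^d}{\int H}\sum_{z\in\alpha\Z^d}H\Big(\frac xh-z\Big).
\]
The factor multiplying $\varphi(x)$ is a normalized Riemann sum, which tends to $1$ as $\alpha\to0$, uniformly in $x/h$. So the sum of pyramids can be made to lie within $\eta/4$ of $\varphi$. Adding its pyramids one at a time by Lemma \ref{lem:hat}(b), with small enough errors and changes of $\eps$, proves \eqref{eq:stage}.

Starting from Lemma \ref{lem:hat}(a), we obtain safe programs $\sigma^1,\sigma^2,\dots$ and times $t_i$ with $Y(\sigma^i)<F$ and $Y_{t_i}(\sigma^i)>F-1/i$. We take all insertions so late that each of the latter inequalities persists at all subsequent stages. The programs converge letter by letter to a program $\sigma^\infty$. By continuity, it satisfies \eqref{eq:safe}, as well as $Y_t\le F$ for all $t$ and $Y_{t_i}\ge F-1/i$ for all $i$. Since $Y_t$ is nondecreasing in $t$, it converges uniformly to $F$.

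By Lemma \ref{lem:traj}, the system of $\sigma^\infty$ has bounded states, and its outputs $y_{-1}+gY_t$ converge uniformly to $f$. It is admissible with $\psi=-\langle X,e\rangle$.
\end{proof}

\subsection{Magnitude of the weights}\label{app:weights}

Apply the proof of Theorem \ref{thm:sim} to this system. The bounds on the states depend only on $d$, and $y_t\ge y_{-1}$. Hence the basis $(\psi_i)$ and the ratio $L/g$ can be chosen to depend only on $d$. We also let $g$ depend only on $d$. Then $f$ enters the network only through $\eps\in(0,\gamma]$ and $b_o=\min f-1$. This gives the bound in Theorem \ref{thm:small} with some $M_d$.

For $d=1$, we use that neurons may be rescaled by positive factors. Take the first four neurons to be $s$ times
\[
\tfrac12(A-\eps X),\qquad\tfrac12\big(B-\eps\mu(X)+5k^*\big),\qquad K,\qquad R-X.
\]
Here $\mu$ has slope $(1+\pi)/2$ and $\eps\le\pi^{-6}$. The recurrent matrix of these neurons differs by less than $1/10$ in each entry from
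\[
\begin{pmatrix}0&\pi&-\pi&0\\1&0&-5/2&0\\2&0&-5&0\\0&0&-1&1\end{pmatrix},
\]
and the entry $-5$ is exact. Their biases and input weights are at most $1$ in magnitude if $s$ is small. The neuron $v$ has self-weight $1$ and output weight $1$, and it feeds no other neuron. All remaining weights and biases, apart from $b_o$, are $O(g/s)$. Choosing $g$ small gives $M_1=5$.

\section{Detailed construction with $d+2$ neurons}\label{app:large}

\subsection{Series of small ridge functions}

Let $\mathcal L$ be the set of functions $\ell(x)=a_0+x_1+\sum_{i\ge2}a_ix_i$ with coefficients in $\Z+\sqrt2\,\Z$, where $|a_0|\le d+1$ and $|a_i|\le1$ for $i\ge2$. The density argument in the next proof is classical; see \cite{VK}.

\begin{lemma}\label{lem:ridge}
Let $\beta>0$. Every $f\in C(Q)$ is a uniformly convergent series of terms $\pm\rho(2^{-k}\beta\ell)$, with integers $k\ge0$ and $\ell\in\mathcal L$.
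\end{lemma}
\begin{proof}
Suppose that a signed measure on $Q$ annihilates all $\rho(\ell)$, $\ell\in\mathcal L$. By continuity, it does so for all real coefficients in the same ranges. Its image under each map $x\mapsto x_1+\sum_{i\ge2}a_ix_i$ then annihilates all continuous piecewise linear functions on $[-d,d]$, and so vanishes. Hence its Fourier transform vanishes on an open set. The transform is analytic, so the measure is zero. It follows that finite sums of the given terms are dense in $C(Q)$.

Choose such sums $f_j\to f$, with $f_0=0$. Write $f_{j+1}-f_j$ as $2^k$ consecutive copies of $2^{-k}(f_{j+1}-f_j)$, each expanded into the same list of terms. For large $k$, all partial sums lie within $2^{-j}$ of the segment $[0,f_{j+1}-f_j]$. Concatenating these lists gives the series.
\end{proof}

\subsection{A flowchart that keeps the input in its registers}

Let $5\le r<d$, let $\beta>0$ be small, and put $\eta_i:=\beta x_i$. We consider flowcharts with finitely many states and four real registers $w,u,s,s'$, which initially contain $\eta_1,\dots,\eta_4$. The values $\eta_5,\dots,\eta_r$ can be read at any time. The values $\eta_{r+1},\dots,\eta_d$ appear cyclically at a \emph{port}, one per step. According to its state, the flowchart does one of three things in a step:
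\begin{itemize}
\item it assigns to a register an affine function of the registers and the readable values;
\item it compares a register with a constant and branches;
\item it \emph{emits} $\rho(w)$ or $-\rho(w)$.
\end{itemize}

\begin{lemma}\label{lem:flow}
For every $f\in C(Q)$ and all sufficiently small $\beta$, there is a flowchart whose emissions form a series converging uniformly to $f$. It has $O(r^2)$ states, and only its real coefficients depend on $d$, $f$ and $\beta$. Its registers stay in $[-2,2]$. In every comparison, the two sides differ by at least a constant $\gamma>0$ that depends only on $r$.
\end{lemma}
\begin{proof}
We use $D=O(r)$ \emph{instructions}, numbered $0,\dots,D-1$:
\begin{itemize}
\item add $c\eta$ to $w$, where $c\in\{\pm1,\pm\sqrt2\}$ and $\eta$ is $\beta$, one of $\eta_2,\dots,\eta_r$, or the port;
\item halve $w$, or double $w$;
\item emit $\rho(w)$, or emit $-\rho(w)$;
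\item idle, or idle for one step longer.
\end{itemize}
We first show how to execute an arbitrary instruction sequence $a_1,a_2,\dots$. Put $B:=2D+2$ and $\alpha:=\sum_{N\ge1}2a_NB^{-N}\in[0,1)$, and assume $\beta\le1/(4B)$.

The registers $s$ and $s'$ are stacks. An empty stack contains its initial value. Pushing $a$ is the assignment $s\gets(s+2a+2)/B$, and popping is its inverse. Thus $|Bs|\le1/4$ if the stack is empty, and $Bs\in2a+2+[-\beta,1]$ if its top symbol is $a$. Comparisons of $Bs$ with the numbers $2j-\frac12$ distinguish these cases with margin $1/4$. Define two routines.
\begin{itemize}
\item[] \textsc{Down}: while $s$ is nonempty, pop $a$ from $s$, set $u\gets(u+2a)/B$, and push $0$ on $s'$.
\item[] \textsc{Up}: while $s'$ is nonempty, pop $s'$, find $a$ with $2a-\frac12<Bu<2a+\frac32$, set $u\gets Bu-2a$, and push $a$ on $s$.
\end{itemize}
Round $N$ starts with $u=\eta_2$, with $N-1$ zeros on $s$, and with $s'$ empty. It performs
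\[
\text{push $0$ on $s$};\quad\textsc{Down};\quad u\gets u+\alpha;\quad\textsc{Up};\quad\textsc{Down};\quad u\gets u-\alpha;\quad\textsc{Up}.
\]
After the addition, $u=\alpha+B^{-N}\eta_2$. The first \textsc{Up} therefore finds $a_1,\dots,a_N$, each time with $Bu\in2a+[-\beta,1+\beta]$. The symbol $a_N$ is then stored in the state. The second \textsc{Down} reverses this \textsc{Up} exactly. After the subtraction, $u=B^{-N}\eta_2$, so the last \textsc{Up} restores $u=\eta_2$ and leaves $N$ zeros on $s$. All comparisons of registers have margin at least $\gamma:=1/(4B)$.

The instruction $a_N$ is executed at the end of the round, when $u=\eta_2$ and $s'=\eta_4$. An instruction that reads $\eta_3$ is executed instead after the second \textsc{Down}, when $s=\eta_3$. We pad the branches with idle steps. Then the duration of round $N$, and the step within it at which the port may be read, do not depend on the instructions, except that the long idle adds one step. This takes $O(D^2)$ states.

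It remains to choose the instructions. Any of $\eta_{r+1},\dots,\eta_d$ can be read by first executing $d$ idle instructions, of which a suitable number are long. For each term in Lemma \ref{lem:ridge}, start from $w=\beta x_1$ and build $w=\beta\ell$, one coefficient at a time. Order the steps $\pm1,\pm\sqrt2$ so that each coefficient stays within $2$ of the interval between $0$ and its final value. Then halve $k$ times, emit, and undo the halvings and additions in reverse order. This restores $w=\beta x_1$. Throughout, $|w|\le(4d+1)\beta\le1$ for small $\beta$.
\end{proof}

Fix once and for all an integer $b$ so large that, with $r:=2b+5$, the flowchart has at most $2^b$ states. Thus $r$ is an odd absolute constant.

\subsection{From the flowchart to a loop of assignments}

We now use $r$ registers, initially containing $\eta_1,\dots,\eta_r$. A \emph{basic assignment} replaces one of them by $\pm\min\{\ell_1,\ell_2\}$, where $\ell_1$ and $\ell_2$ are affine in the registers and the port. It may also emit a constant multiple of $\rho(\ell_1-\ell_2)$.

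\begin{lemma}\label{lem:loop}
For sufficiently small $\beta$, there is a list of basic assignments, of length bounded by an absolute constant, such that each pass through the list performs one step of the flowchart. The registers stay uniformly bounded, and the nonzero emissions are those of the flowchart.
\end{lemma}
\begin{proof}
For a register $z$ and an affine function $\lambda$, the assignments $z\gets z\pm\rho(\lambda)$ are basic. Suppose that $\lambda$ does not involve $z$ and stays bounded away from $0$. If $M'$ is large, the pair
\[
z\gets z+\rho(M'\lambda+\ell-z),\qquad z\gets z-\rho(M'\lambda)
\]
performs the \emph{guarded assignment} ``if $\lambda>0$, then $z\gets\ell$'' exactly. Likewise, for any $\lambda$ not involving $u$, subtracting $\rho(\lambda)$ from $u$ and adding it back can emit $\pm\rho(\lambda)$ without other effect.

Of the registers $5,\dots,r$, one is never changed. The others are flags $q_1,\dots,q_b$ and $q'_1,\dots,q'_b$. Each flag contains a bit plus its initial value. A flag $z$ is \emph{cleared} by
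\[
z\gets\min\{z,\tfrac32-z\},\qquad z\gets\min\{z,\tfrac12-z\},
\]
which sends both $\eta$ and $1+\eta$ to $\eta$ when $|\eta|\le1/4$.

Give the states distinct $b$-bit codes, with code $0$ for the initial state. Between passes, the bits of $q$ hold the current code and those of $q'$ are $0$. Let $\chi_j(q)$ be the affine function that equals, on $\{0,1\}^b$, the Hamming distance to the code of state $j$. Then $|\chi_j|\le b\beta$ in state $j$, and $\chi_j\ge1-b\beta$ otherwise. All comparison constants lie in $[-1,1]$. Assume $10b\beta\le\gamma/2$. One pass consists of the following steps.
\begin{enumerate}
\item For each assignment state $j$, perform its assignment with guard $\frac12-\chi_j$. In state $j$ all bits are known, so $\eta_5,\dots,\eta_r$ are affine functions of the registers.
\item For each emitting state $j$, perform $w\gets w+10\chi_j$ with guard $\frac12-\chi_j$, emit $\pm\rho(w-10\chi_j)$, and undo the change of $w$ with the same guard. This emits $\pm\rho(w)$ in state $j$ and $0$ otherwise.
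\item For each transition out of a state $j$, add $1$ to those $q_i'$ whose bit is set in the code of the next state. The guard is $\frac12-\chi_j$, or $\pm(z-c)-10\chi_j$ if state $j$ compares $z$ with $c$.
\item Clear all $q_i$. Perform $q_i\gets q_i+1$ with guard $q_i'-\frac12$. Clear all $q_i'$.
\end{enumerate}
Every guard has absolute value at least $\gamma/2$ and does not involve the register being assigned. Exactly one transition has a positive guard in step 3. So the pass has the required effect.
\end{proof}

\subsection{From assignments to moves}

Rescale so that all registers and all $\eta_i$ stay in $[-1,1]$, adjusting the emission factors accordingly. Put $n:=d+1$ and index $n$ \emph{cells} by $\Z/n\Z$. Initially, cell $i$ contains $\eta_i$ for $1\le i\le d$. Cell $0$ is the \emph{hole}, whose content is irrelevant. Cells $1,\dots,r$ are the registers, and cell $r+1$ is the port.

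A \emph{move} writes $\min\{\ell_1,\ell_2\}$ into the hole $h$ and declares another cell $h'$ to be the hole. Here $h,h'\in\{0,\dots,r+1\}$, and $\ell_1,\ell_2$ are affine in the cells of this range other than $h$. A move may emit a multiple of $\rho(\ell_1-\ell_2)$.

A basic assignment to register $i$ takes two moves. The first writes the minimum into cell $0$ and makes $i$ the hole. The second copies this value back with the required sign and makes $0$ the hole again. After a pass through the list of Lemma \ref{lem:loop}, we make $r+1$ further moves. They copy cell $r+1$ to cell $0$, and then cell $i$ to cell $i+1$ for $i=r,\dots,1$. The hole and the registers have now advanced by one cell, and the next stored value is at the port.

We obtain a fixed list of $J$ moves, to be performed in pass $l=0,1,\dots$ with all cell indices increased by $l$. The number $J$ is even, since $r$ is odd, and it is bounded by an absolute constant. Every even-numbered move has $\ell_1=\ell_2$ and emits nothing.

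\subsection{From moves to gates}

\begin{proof}[Proof of Theorem \ref{thm:glarge}]
Put $\Delta:=r+3$, and choose $d_0$ so that $d\ge d_0$ implies $n\ge(4J+5)\Delta$. The coordinates of the gated system are \emph{positions} in $\Z/n\Z$. The map $S$ is the cyclic shift, so that cell $i$ is at position $i+t$ at time $t$. The point $P$ has the value $-H$ at position $-1$, where $H$ is large, and $0$ elsewhere. The map $E$ places $\eta_i$ at position $i$.

Pass $l$ takes place at the times $t=l(n-1)+s$ with $0\le s\le n-2$. At \emph{local time} $s$, cell $l+i$ is at position $i+s$. This does not depend on $l$, so we drop $l$ from the cell indices.

\smallskip\noindent\emph{The gates.} Move $j$ uses the gates $g=4j-3,\dots,4j$. Gate $g$ has a target cell $i_g\in\{0,\dots,r+1\}$ and sits at position $g\Delta+i_g$. It is meant to act at local time $g\Delta$. In the formula for its threshold, a cell stands for the position that this cell occupies at that time.

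Before an odd-numbered move, the hole will contain a value in $[-7,-4]$. The four gates of such a move are
\begin{equation}\label{eq:gates}
\begin{aligned}
h&\gets\max\{h,\ -3-\delta\ell_1+\Lambda\},\\
h&\gets\max\{h,\ -3-\delta\ell_2+\Lambda\},\\
h'&\gets\max\{h',\ 5-8(h+3)+9\Lambda\},\\
h&\gets\max\{h,\ (h'-5-\Lambda)/(8\delta)\}.
\end{aligned}
\end{equation}
Here $0<\delta\le1/80$ is so small that $8\delta|\ell_i|\le1/10$ whenever all arguments lie in $[-7,7]$. The term $\Lambda$ is a small correction defined below. An even-numbered move writes an affine function, so it is still a move after all contents are negated. For it we apply \eqref{eq:gates} to the negated contents, which gives four gates of type min.

One more gate, of type max, sits at position $0$. Its threshold is $-6-6z/H$, where $z$ is the content of position $-1$.

\smallskip\noindent\emph{The correction.} Let $z_g$ be the cell $-1-g\Delta$, which is at position $-1$ when gate $g$ acts. It lies outside $\{0,\dots,r+1\}$, so no move of the current pass changes it. For each move, put $\Lambda:=\sum_g\omega_gz_g$, where the sum runs over its four gates.

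In the thresholds of these gates, $\Lambda$ refers to positions $-1+i\Delta$ with $|i|\le3$. None of these is a gate position, because the gates lie in $[0,(4J+1)\Delta)$ and have residues $0,\dots,r+1$ modulo $\Delta$. The other positions read by gate $g$ lie in its \emph{window} $g\Delta+\{0,\dots,r+1\}$ and differ from its own position. The window contains no other gate. So all thresholds depend only on free coordinates.

Let $\gamma_g\ne0$ be the coefficient of $\Lambda$ in $\tau_g$. Position $-1$ enters $\tau_g$ with coefficient $\gamma_g\omega_g$, so
\[
\tau_g(P)=\tau_g(0)-H\gamma_g\omega_g.
\]
We choose $\omega_g:=\tau_g(0)/(H\gamma_g)$. Then $\tau_g(P)=0$, and the same holds for the gate at position $0$. This is condition (i) of admissibility. Finally, take $H$ so large that all terms $\gamma_g\Lambda$ and $6z/H$ have absolute value at most $1/10$ whenever the free coordinates lie in $[-7,7]$.

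\smallskip\noindent\emph{The intended actions.} At time $0$, the gate at position $0$ raises the hole from $-H$ to a value within $1/10$ of $-6$. Consider an odd-numbered move, and put $v:=\min\{\ell_1,\ell_2\}\in[-1,1]$. The first two gates in \eqref{eq:gates} give $h=-3-\delta v+\Lambda$, and the second has kick $\delta\rho(\ell_1-\ell_2)$. The third gives $h'=5+8\delta v+\Lambda$. The fourth gives $h=v$ exactly.

Thus the move is performed, and the new hole is within $1/5$ of $5$, as the following even-numbered move requires. That move in turn leaves a hole within $1/5$ of $-5$. All contents stay in $[-7,7]$.

\smallskip\noindent\emph{No other action occurs.} We argue by induction on time. The gate at position $0$ never acts again, since every later content reaching it is at least $-5.2$. Consider a gate $g\ge1$ at a local time $s\ne g\Delta$. By symmetry, assume that it belongs to an odd-numbered move.

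Cells outside $\{0,\dots,r+1\}$ have contents in $[-1,1]$. If the window of $g$ contains a cell of this range, then $|s-g\Delta|\le r+1<\Delta$. The contents are then those immediately before or after the action of $g$. Consequently, every cell in the window other than $h$ is at least $-1$, and every cell in the window other than $h'$ is at most $1$. Since $s\ne g\Delta$, we get the following.
\begin{itemize}
\item For the first two gates, the cell at the gate position is not $h$. It is at least $-1$, while the threshold is below $-2$.
\item For the third gate, the cell read in place of $h$ is at least $-1$. The threshold is below $-10$.
\item For the fourth gate, the cell read in place of $h'$ is at most $1$. The threshold is below $-10$.
\end{itemize}
In each case, the gate does not act.

\smallskip\noindent\emph{Conclusion.} Give the second gate of each emitting move the weight $1/\delta$ times its emission factor, and all other gates weight $0$. Put $y_{-1}:=0$. The outputs run through the partial sums of the series in Lemma \ref{lem:ridge}, so they are bounded and converge uniformly to $f$. Condition (iii) holds with $\psi$ the coordinate at position $-1$, because $\psi(\xi_t-P)\ge H-7$.
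\end{proof}

\section{Lower bound on the hidden dimension}\label{app:lower}

We use three standard facts. The first is invariance of domain: a locally injective continuous map between $d$-manifolds without boundary is open. The second is the Tietze--Nakajima theorem \cite{Ti,Na}: a closed connected set in $\R^m$ is convex if each of its points has a neighbourhood that meets it in a convex set.

The third concerns a piecewise linear map from the $d$-sphere to $\R^{d+1}$. Its winding number modulo $2$ is defined and locally constant off the image, and it vanishes outside the convex hull of the image. Along a polygonal path in general position, it changes by the number of crossings, counted with multiplicity.

\subsection{Generic continuous functions}

A \emph{summit} of $f$ is a closed cube $D$ in the interior of $Q$ with $\max_Df>\max_{\partial D}f$. Its \emph{height} is $\max_Df$. Any continuous function sufficiently close to $f$ has a local maximum in the interior of $D$, with value close to this height.

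\begin{lemma}\label{lem:generic}
Every $f$ outside a meagre subset of $C(Q)$ has the following properties.
\begin{enumerate}
\item[(G1)] Suppose that the segments $x+su$ and $x'+sv$, $0\le s\le1$, lie in $Q$, that $u\ne0$, and that $f(x+su)-f(x'+sv)$ is affine in $s$. Then $(x,u)=(x',v)$.
\item[(G2)] Every open ball in $Q$ contains arbitrarily many summits of pairwise different heights.
\end{enumerate}
In particular, taking $v=0$ in \textup{(G1)}, $f$ is not affine on any nondegenerate segment.
\end{lemma}
\begin{proof}
For a fixed rational ball and a fixed number of summits, (G2) is an open condition. It is also dense, as one sees by adding small bumps on disjoint small cubes.

Let $\mathcal F_n$ be the set of functions that violate (G1) with $|u|\ge1/n$ and $|x-x'|+|u-v|\ge1/n$. It is closed, by compactness. It suffices to show that the functions satisfying (G1) are dense.

Fix $(x,u)\ne(x',v)$ with $u\ne0$. On some subinterval of $[0,1]$, the two segments have disjoint images. Choose $k:=4d+3$ parameters $s_j$ there. For $N\ge2k$, a polynomial of degree at most $N$ can take arbitrary values at the points $x+s_ju$ and vanish at the points $x'+s_jv$. So the polynomials of degree at most $N$ that violate (G1) for this pair form a subspace of codimension at least $k-2>4d$.

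The union of these subspaces over the $4d$ parameters is a semialgebraic set of positive codimension, and so has empty interior. The Weierstrass theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $f$ satisfy (G1) and (G2), and suppose that maps as in the theorem exist. Adding zero coordinates, we may assume $m=d+1$. Write
\[
p_0:=G_0,\qquad h_t:=\rho\circ p_t,\qquad p_{t+1}:=G_{t+1}\circ h_t,\qquad y_t:=\lambda_t\circ h_t.
\]
These maps are piecewise linear on $Q$. Let $O:=(0,\infty)^m$.

\smallskip\noindent\emph{Step 1: there are no folds.} If $h_t(x)=h_t(x')$, all later outputs agree at $x$ and $x'$, so $f(x)=f(x')$. By (G1), $h_t$ cannot agree along two different parametrized segments of which one is nondegenerate. This has two consequences.

First, $h_t$ is locally injective. Indeed, $h_t(x+u)-h_t(x)$ is positively homogeneous in small $u$. So $h_t(x+u)=h_t(x+v)$, with $u\ne v$ small, would give $h_t(x+su)=h_t(x+sv)$ for all $s\in[0,1]$. It follows that $p_t$ is locally injective too. Second, in any triangulation on whose simplices $h_t$ is affine, the images of two different $d$-simplices meet in a set of dimension less than $d$.

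\smallskip\noindent\emph{Step 2: $G_t$ is invertible for large $t$.} If $G_t$ is singular, $p_t$ maps into a hyperplane. As a map into that hyperplane, it is open on the interior of $Q$. Each interior local maximum of $y_t$ then gives a local maximum of $\lambda_t\circ\rho$ on the hyperplane. The hyperplane is covered by $2^m$ convex sets on which this function is affine, so its local maxima take at most $2^m$ values. For large $t$, this contradicts (G2).

\smallskip\noindent\emph{Step 3: the enclosed solid.} Choose summits $D$ and $D^*$ such that
\[
a_0:=\max_{\partial D}f\ <\ a_1:=\max_Df\ <\ a_2:=\max_{D^*}f.
\]
Let $10\eps>0$ be smaller than each of $a_1-a_0$, $a_2-a_1$ and $a_2-\max_{\partial D^*}f$. Fix $T\ge1$ such that, for all $t\ge T$, the map $G_t$ is invertible and $\|y_t-f\|_\infty<\eps$.

Close the surface $h_t|_D$ by adding the cone over $h_t|_{\partial D}$ with apex at a point of $h_t(\partial D)$. This gives a piecewise linear image $\Sigma_t$ of the $d$-sphere. The added cone lies in $\{\lambda_t<a_0+\eps\}$. Let $\Omega_t$ be the open set of points off $\Sigma_t$ with odd winding number. It lies in the convex hull of $h_t(D)$, so $\Omega_t\subset O$.

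For $t>T$, put $\lambda_t':=\lambda_{t-1}\circ G_t^{-1}$ and $U_t:=\{\lambda_t>a_0+\eps\}\cap\{\lambda_t'>a_0+\eps\}$. We claim that
\begin{equation}\label{eq:trim}
\Omega_t\cap U_t=G_t(\Omega_{t-1})\cap O\cap U_t.
\end{equation}
Inside the convex open set $O\cap U_t$, the surfaces $\Sigma_t$ and $G_t(\Sigma_{t-1})$ coincide with multiplicities. This is because both cones miss $U_t$, and $\rho(p)\in O$ holds exactly when $p\in O$, in which case $\rho(p)=p$. So the two winding numbers differ there by a constant modulo $2$. It suffices to find a point of $O\cap U_t$ at which both vanish.

Let $x^*$ be the lexicographically largest maximizer of $y_t$ on $D^*$. It is interior to $D^*$, and $y_t$ is not constant near it. Suppose that a coordinate of $p_t(x^*)$ were negative. Then $h_t$ would map a neighbourhood of $x^*$ onto an open subset of a coordinate hyperplane. The affine function $\lambda_t$ would have a local maximum on that hyperplane and so be constant on it, a contradiction.

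Hence $h_t(x^*)=p_t(x^*)$. At this point, both $\lambda_t$ and $\lambda'_t$ exceed $a_2-3\eps>a_1+\eps$. Nearby points of $O$ therefore lie in $U_t$ and outside the convex hulls of both surfaces. This proves \eqref{eq:trim}.

\smallskip\noindent\emph{Step 4: nonconvexity is never created.} Call $z$ a \emph{defect} of an open set $\Omega$ if there is no convex open neighbourhood $V$ of $z$ for which $\Omega\cap V$ is convex. The empty set counts as convex, so all defects of $\Omega_t$ lie on $\Sigma_t$. Let
\[
Z_t:=\{x\in D:\ p_s(x)\in[0,\infty)^m\text{ for all }T<s\le t\}.
\]
We claim the following for all $t\ge T$:
\begin{equation}\label{eq:defect}
\text{if $x\in D$, $f(x)>a_0+2\eps$, and $h_t(x)$ is a defect of $\Omega_t$, then $h_t(x)\in h_t(Z_t)$.}
\end{equation}
For $t=T$ this is trivial. Let $t>T$ and $z:=h_t(x)$. Since $\lambda_t(z)>a_0+\eps$, the point $z$ is not on the cone. Suppose that $z\notin p_t(D)$. Then, for a small ball $V$ around $z$, the connected set $V\cap O$ misses $\Sigma_t$. So $\Omega_t\cap V$ is either empty or equal to $V\cap O$, and $z$ is not a defect.

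Hence $z=p_t(x')$ for some $x'\in D$. Then $h_t(x')=z$, so $f(x')=f(x)$ and $\lambda'_t(z)=y_{t-1}(x')>a_0+\eps$. Thus $z\in U_t$. By \eqref{eq:trim}, $h_{t-1}(x')$ is a defect of $\Omega_{t-1}$.By induction, $h_{t-1}(x')=h_{t-1}(x'')$ for some $x''\in Z_{t-1}$. Then $p_t(x'')=z$ has nonnegative coordinates. So $x''\in Z_t$ and $h_t(x'')=z$, which proves \eqref{eq:defect}.

\smallskip\noindent\emph{Step 5: a slab without defects.} Triangulate $D$ so that $h_T$ is affine on each simplex. By induction on $t$, the intersection of $Z_t$ with a simplex is compact and convex, and $h_t$ is affine on it. So $f$ is affine on the intersection of $\bigcap_tZ_t$ with that simplex. By (G1), this convex set has at most one point. Hence $\bigcap_tZ_t$ is finite.

By compactness, there are numbers
\[
a_0+3\eps<a<a'<b'<b<a_1
\]
such that $f(Z_t)\cap[a,b]=\varnothing$ for all large $t$. Choose an open ball $B\subset D$ on whose closure $a'<f<b'$. Now take $t$ so large that, in addition,
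\begin{itemize}
\item $\|y_t-f\|_\infty<\min\{a'-a,\ b-b'\}$ and $y_t(B)\subset(a',b')$;
\item $y_t$ has three local maxima in $B$ with different values, which (G2) allows.
\end{itemize}
Every point of $\Sigma_t$ in the slab $\{a'\le\lambda_t\le b'\}$ has the form $h_t(x)$ with $x\in D$ and $f(x)\in[a,b]$. By \eqref{eq:defect} and Step 1, it is not a defect. So $\overline{\Omega_t}\cap\{a'\le\lambda_t\le b'\}$ is compact and locally convex. By the Tietze--Nakajima theorem, its components are convex.

\smallskip\noindent\emph{Step 6: the contradiction.} By Step 1, for a dense set of $x\in B$, the surface $\Sigma_t$ near $h_t(x)$ is a single flat sheet of multiplicity one. The winding number is odd on one side of this sheet and even on the other. Hence every point of the connected set $h_t(B)$ is a limit both of points of $\Omega_t$ and of points outside $\overline{\Omega_t}$. It follows that $h_t(B)\subset\partial K$ for one of the convex components $K$, and that $K$ has nonempty interior.

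The boundary $\partial K$ is a $d$-sphere, so $h_t:B\to\partial K$ is open by invariance of domain. Thus $\lambda_t$ has three local maxima on $\partial K$ with different values. One of them, say $z$, satisfies
\[
\min_K\lambda_t<\lambda_t(z)<\max_K\lambda_t.
\]
A supporting hyperplane of $K$ at $z$ is then not a level set of $\lambda_t$, so it has a direction $v$ along which $\lambda_t$ increases. Choose also $z^+\in K$ with $\lambda_t(z^+)>\lambda_t(z)$.

For small $s>0$, the point $z+sv$ is not interior to $K$, while $z+s(z^+-z)$ belongs to $K$. The segment between them meets $\partial K$ at a point where $\lambda_t>\lambda_t(z)$. These points tend to $z$ as $s\to0$, so $z$ is not a local maximum. This contradiction proves Theorem \ref{thm:lower}.\qed

\end{document}
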